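# A COMPUTATIONAL THRESHOLD AT $n^{2/3}$ COVARIATES FOR NON-LOG-CONCAVE GENERALIZED LINEAR MODELS WITH WORST-CASE DESIGN

Claude

*Autonomous unpublished manuscript*

We study a correctly specified generalized linear model with a smooth increasing link, bounded linear predictors, and $p=o(n/\log n)$ fixed covariates whose leverages are $O(p/n)$. Under the uniform prior, the posterior can be sampled to any fixed accuracy, and the likelihood approximately maximized, in $n^{O(1+p^3/n^2)}$ arithmetic operations. Suppose that the expected log-likelihood is not concave and that mild nondegeneracy and computability conditions hold. Then, for the worst such design, both problems are NP-hard under randomized reductions once $p\ge n^{2/3+c}$ for some $c>0$. Under the randomized exponential time hypothesis, the exponent $p^3/n^2$ is then optimal up to logarithmic factors.

*Key words:* Computational complexity, generalized linear model, high dimension, leverage, maximum likelihood, normal approximation, posterior sampling.

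*AMS 2020 Subject Classification:* Primary 62F15, 62J12; secondary 68Q17.

## 1. Introduction

In a generalized linear model (GLM), the responses $x_1,\dots,x_n$ are independent with densities

$$f(x_i;\theta_i)=\exp[x_i\theta_i-\psi(\theta_i)],\qquad \theta_i=g(z_i^T\beta). \tag{1.1}$$

Here the $z_i\in\mathbb R^p$ are known covariates and $g$ is the link function. For the canonical link, and for some others such as the probit, the log-likelihood is concave. A log-concave prior then gives a posterior that can be sampled in polynomial time in any dimension (Lovász and Vempala [15]). Concavity fails for binary regression with a heavy-tailed link or with misclassified responses, and for least squares with a sigmoid mean.

Ghosal [8] proved, for an arbitrary smooth link and a fixed design, that the posterior is asymptotically normal, essentially when $(p^4\log p)/n\to0$. One of his motives was that the exact posterior is difficult to compute. We ask how many covariates it takes for this difficulty to become unavoidable. The responses are generated by the model, and no observation is allowed to be influential.

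The answer is about $n^{2/3}$. Suppose that the linear predictors are bounded, the prior is uniform, $p=o(n/\log n)$, and no leverage exceeds three times the average $p/n$.

* For every smooth increasing link, the posterior can be sampled and the likelihood approximately maximized in $n^{O(1+p^3/n^2)}$ operations (Theorem 2.1). No initial value has to be supplied.
* For links with a nonconcave expected log-likelihood, subject to the mild Conditions (B2) and (B3), these problems are NP-hard when $p\ge n^{2/3+c}$. So is approximating the posterior mean of a single linear predictor. This holds even if the true parameter is revealed. The randomized exponential time hypothesis gives a lower bound with exponent $p^3/n^2$, up to logarithms (Theorem 2.2).

The exponent has a simple explanation. With $T\approx n/p$ observations per coefficient, each coefficient has standard error of order $T^{-1/2}$ and bias of order $T^{-1}$. A normalized sum of $T^2$ coefficients still has standard error of order $T^{-1/2}$, but the biases accumulate, as in Neyman and Scott [17], to order one. Such a sum can push a linear predictor into the region where its log-likelihood is not concave, and it can then act as a binary variable. There is room for $p/T^2\approx p^3/n^2$ of these variables. The upper bound shows that no design can produce more than this many troublesome directions at a time, up to a constant factor.

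Belloni and Chernozhukov [3] proved that the Metropolis algorithm, from a warm start, takes polynomial time under conditions that imply asymptotic normality in total variation. Normality in that sense is generally available only for $p^2/n\to0$; see Katsevich [12]. Nickl and Wang [18] replaced normality by local log-concavity. Altmeyer [1] applied their method to GLMs with a general link, assuming a random design, a good initial value, and $p=O(n^{1/(2\alpha+1)})$ with $\alpha>1$. Chak and Zanella [4] treat the standard models with concave log-likelihood in larger dimension. For random designs, Mei, Bai and Montanari [16] showed that certain nonconvex regression criteria have no spurious minima when $n$ is a large multiple of $p\log p$.

In the negative direction, Šíma [20] proved that fitting a sigmoid by least squares is NP-hard when the responses are chosen adversarially. Bandeira *et al.* [2] constructed nonlinear regression models in which local Markov chains mix slowly from a cold start. Our lower bound concerns all algorithms and responses drawn from the model. To our knowledge, no threshold of this kind has been identified before for GLMs.

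The lower bound is for the uniform prior and the worst design. It makes no claim about random designs. As in [8], the responses are univariate and the stage $n$ is usually omitted from the notation.

Section 2 states the results and derives them from seven lemmas, which are proved in Section 3. Section 4 applies them to particular links and gives a dichotomy for binary, Poisson and normal regression.

## 2. Setup and Main Results

Put

$$\mu(t)=\psi'(g(t)),\qquad I(t)=\mu'(t)g'(t),\qquad \ell_i(t)=\psi(g(t))-x_ig(t).$$

These are the mean, the Fisher information and the negative log-likelihood of an observation with linear predictor $t$. The Kullback–Leibler divergence between the predictors $a$ and $t$ is

$$D_a(t)=\psi(g(t))-\psi(g(a))-\mu(a)\,[g(t)-g(a)].$$

Let $A_n=\sum_iz_iz_i^T$. The leverages are $h_i=z_i^TA_n^{-1}z_i$, and we write $h=\max_ih_i\ge p/n$.

Following [8], the parameter space is $\Theta_n=\{\beta:\max_i|z_i^T\beta|\le K\}$. For a prior density $\pi$, the posterior $\Pi_n$ has density

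$$\pi_n(\beta)\propto\pi(\beta)\exp\Big[-\sum_i\ell_i(z_i^T\beta)\Big],\qquad\beta\in\Theta_n. \tag{2.1}$$

A maximum likelihood estimate (MLE) $\hat\beta$ minimizes $\sum_i\ell_i(z_i^T\beta)$ over $\Theta_n$. An *approximate MLE* is a point of $\Theta_n$ at which this sum is within $1$ of its minimum. Probabilities refer to the true value $\beta_0$ and to any auxiliary randomization.

**Theorem 2.1.** *Assume Conditions* (A0)–(A3) *below, and let $\gamma>0$. There is a randomized algorithm which, given the design and the responses, uses at most*

$$n^{C(1+ph^2)}$$

*operations and returns two points $\beta^*,\beta^\circ$ such that*

$$\limsup_n E\,\|\mathrm{Law}(\beta^*\mid x)-\Pi_n\|_{TV}\le\gamma,\qquad \liminf_nP\{\beta^\circ\text{ is an approximate MLE}\}\ge1-\gamma .$$

*The constant $C$ depends only on $\gamma,\psi,g,K,K_0,K_1$.*

As is usual in log-concave sampling, we count arithmetic operations on real numbers, random draws, and evaluations of $\pi$, $\psi$, $g$ and their derivatives. Diagonalizing a symmetric matrix is charged a polynomial cost. Rounding is not analyzed.

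(A0) The exponential family is nondegenerate. The link $g$ is a $C^3$ map from $\mathbb R$ into the interior of the natural parameter space, with $g'>0$. The matrix $A_n$ is nonsingular.

(A1) $\max_i|z_i^T\beta_0|\le K_0$, where $0<K_0<K$ are fixed.

(A2) On $\Theta_n$, the function $\log\pi$ is concave and $C^2$, and $\|A_n^{-1/2}\nabla\log\pi\|^2\le K_1ph$.

(A3) $h\log n\to0$.

Condition (A2) holds for the uniform prior. It also holds for a product of smooth log-concave densities with uniformly bounded scores, restricted to $\Theta_n$, if the least eigenvalue of $A_n$ is at least of order $n/p$.

For the converse we need three conditions on the model.

(B1) For some $|a|\le K_0$, the function $D_a$ is not convex on $[-K,K]$.

(B2) On $[-K_0,K_0]$, the function $I$ is not constant and $\mu$ is not affine.

(B3) Given a rational $t\in[-K_0,K_0]$ and an integer $b$, a response with predictor $t$ can be simulated to $b$ binary places, within total variation $2^{-b}$, in time polynomial in $b$ and the length of $t$.

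The first half of (B2) is used only for the posterior, and the second only for the MLE. Consider the following tasks.

* (S) Return $\beta^*$ with $E\|\mathrm{Law}(\beta^*\mid x)-\Pi_n\|_{TV}\le1/4$.
* (E) With probability at least $3/4$, return the posterior mean of $z_1^T\beta$ to within $\gamma_0$.
* (M) With probability at least $3/4$, return an approximate MLE.

Theorem 2.1 solves all three, task (E) by averaging draws. The *randomized exponential time hypothesis* asserts that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$; see [10].

**Theorem 2.2.** *Let the family and the link satisfy* (A0) *and* (B1)–(B3), *and let the prior be uniform on $\Theta_n$. There are constants $\gamma_0,C>0$ with the following property.*

*Let $p=p_n$ be computable in time polynomial in $n$, with $p_{n+1}\le2p_n$ and $p_n=o(n/\log n)$. Put $\kappa_n=p^3/n^2$. Suppose that, for all large $n$, a randomized Turing machine performs one of the tasks* (S), (E), (M) *for every rational design with $h\le3p/n$ and every rational $\beta_0$ satisfying* (A1). *The machine may be given $\beta_0$.*

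(a) *If $p\ge n^{2/3+c}$ for some $c>0$ and the machine runs in polynomial time, then* $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) *If $p\ge n^{2/3}(\log n)^{1/3+c}$ for some $c>0$ and the machine runs in time $\exp[\kappa_n/(\log\kappa_n)^C]$, up to a factor polynomial in the input length, then the randomized exponential time hypothesis is false.*

The algorithm rests on the next result. It shows that the normal approximation of [8] remains informative, in a transport distance, throughout the range (A3). Let

$$B_n=\sum_iI(z_i^T\beta_0)z_iz_i^T,\qquad\bar\beta=\beta_0+B_n^{-1}\sum_i\big(x_i-\mu(z_i^T\beta_0)\big)g'(z_i^T\beta_0)z_i .$$

**Theorem 2.3.** *Under* (A0)–(A3), *one can couple, given the data, $\beta\sim\Pi_n$ and $\beta'\sim N_p(\bar\beta,B_n^{-1})$ so that*

$$\|A_n^{1/2}(\beta-\beta')\|^2=O_p(ph).$$

*Also, every MLE satisfies $\|A_n^{1/2}(\hat\beta-\bar\beta)\|^2=O_p(ph)$. The implied constants depend only on $\psi,g,K,K_0,K_1$.*

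From now on we use the vector of predictors $t=(z_i^T\beta)_{i\le n}$ as the parameter. It ranges over $\mathcal T=V\cap[-K,K]^n$, where $V$ is the column space of the design, and $\|t\|=\|A_n^{1/2}\beta\|$. Its true value is $t_0$. Let $\mathbf P$ be the orthogonal projection on $V$, so that $\mathbf P_{ii}=h_i$. Put $L(t)=\sum_i\ell_i(t_i)$. Gradients are taken within $V$. The letters $c,C$ denote positive constants that may change from line to line.

Write

$$\varepsilon_i=x_i-\mu(t_{0i}),\qquad\xi_i=\varepsilon_ig'(t_{0i}),\qquad\omega_i=1+|x_i|.$$

These variables have uniformly subexponential tails. There is a constant $C_0$ such that

$$|\ell_i'|,\ |\ell_i''|,\ |\ell_i'''|\le C_0\,\omega_i\quad\text{on }[-K-1,K+1]. \tag{2.2}$$

Define

$$\Gamma=\mathbf P\,\mathrm{diag}(I(t_{0i}))\,\mathbf P,\qquad M=\mathbf P\,\mathrm{diag}(\varepsilon_ig''(t_{0i}))\,\mathbf P,\qquad\Omega=\mathbf P\,\mathrm{diag}(\omega_i)\,\mathbf P .$$

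Thus $\nabla L(t_0)=-\mathbf P\xi$ and $\nabla^2L(t_0)=\Gamma-M$. Let $H$ be the inverse of $\Gamma$ on $V$, extended by zero on $V^\perp$. In these coordinates the normal approximation is $N(t_0+H\xi,H)$.

Let $W$ be a Brownian motion in $V$, and let $\zeta_\tau$ be the stationary solution of $d\zeta=-\Gamma\zeta\,d\tau+\sqrt2\,dW$. Both are independent of the data, and $\zeta_\tau\sim N(0,H)$. Finally, put

$$r(u)=\nabla L(t_0+u)-(\Gamma u-\mathbf P\xi).$$

Four lemmas serve the upper bound. Lemma 2.1 provides an explicit net and Lemma 2.2 controls two random matrices. Lemma 2.3 is our substitute for convexity. Lemma 2.4 bounds the linearization error and supplies a preliminary estimate.

**Lemma 2.1.** *Let $w\in V$ and $\delta>0$. There is $\nu\in\mathbb Z^n$ with $\|\nu\|_1\le h\|w\|^2/\delta^2$ such that $m=(\delta/h)\mathbf P\nu$ satisfies $\|w-m\|_\infty\le\delta$ and $\|m\|\le2\|w\|$.*

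**Lemma 2.2.** *We have $\|M\|\to_p0$. With probability tending to one, $\|\Omega\|\le C$.*

**Lemma 2.3.** *There are $c_1>0$ and $0<\delta_0\le\min(1,K-K_0)$ such that, with probability tending to one,*

$$\langle t-y,\nabla L(t)-\nabla L(y)\rangle\ge c_1\|t-y\|^2$$

*for all $t\in\mathcal T$ and all $y\in V$ with $\|y-t_0\|_\infty\le\delta_0$.*

**Lemma 2.4.** (a) *For every fixed $C'$, we have $\|H\xi\|_\infty+\sup_{\tau\le C'\log n}\|\zeta_\tau\|_\infty\to_p0$.*

(b) *For $u=H\xi$ and for $u=H\xi+\zeta_\tau$, we have $E[\|r(u)\|^2;\ \|u\|_\infty\le1]\le Cph$.*

(c) *In polynomial time one can compute an estimate $\tilde t\in\mathcal T$ of the form $t_0+\tilde u+\tilde w$, where $\tilde u,\tilde w\in V$, $\|\tilde u\|_\infty\to_p0$ and $\|\tilde w\|^2=O_p(1+ph)$.*

Three lemmas serve the lower bound. Each has a posterior version, for the uniform prior, and an MLE version. Put

$$\mathsf B=-I'/I^2\quad\text{(posterior)},\qquad\mathsf B=-\mu''/(2\mu'I)\quad\text{(MLE)}.$$

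These are the classical first-order bias coefficients; for the first, see Hartigan [9]. By (B2) we can fix a rational $b_*\in(-K_0,K_0)$ with $\mathsf B_*=\mathsf B(b_*)\ne0$. Write $I_*=I(b_*)$.

Consider $T$ observations with a common predictor $t\in[-K,K]$, true value $b$, and negative log-likelihood $L_T$. In the two versions, respectively, define

$$\Lambda(s)=\log E\big[e^{s(t-b)}\mid\text{data}\big],\qquad\Lambda(s)=\max_{|t|\le K}\big[s(t-b)-L_T(t)+\min L_T\big].$$

**Lemma 2.5.** *Fix $s$, and let $T\to\infty$ and $b\to b_*$. In both versions, $|\Lambda(s)|\le2K|s|$, $E\Lambda(s)^2=O(1/T)$, and*

$$T\,E\Lambda(s)\to s\mathsf B_*+s^2/(2I_*).$$

Fix $a$, $\lambda\neq0$ and $\rho>0$, and let $m=\lceil\rho T^2\rceil$. A *block* consists of $2m$ coefficients $\beta_1,\beta_1',\dots,\beta_m,\beta_m'$ in $[-K,K]$. Each $\beta_l$ is the predictor of $T$ observations and has true value $b_*+aT/(\lambda m)$. Each $\beta_l'$ is the predictor of $2T$ observations and has true value $b_*$. The *output* of the block is

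$$y=\frac\lambda T\sum_{l=1}^m(\beta_l-\beta_l'),$$

and its true value is $a$.

We define the *cost* of an interval $\Delta$ using only the data of the block. In the posterior version, it is $-T^{-1}$ times the logarithm of the posterior probability of $\{y\in\Delta\}$. In the MLE version, it is $T^{-1}$ times the increase in the minimal negative log-likelihood caused by the constraint $y\in\Delta$.

**Lemma 2.6.** *Let $T/\log n\to\infty$, and let $\Delta$ be a compact interval of positive length. Uniformly over at most $n$ blocks with the same $a,\lambda,\rho$, the cost of $\Delta$ converges in probability to $\min_\Delta Q$, where*

$$Q(y)=\frac{I_*}{3\rho\lambda^2}\Big(y-a-\frac{\rho\lambda\mathsf B_*}2\Big)^2. \tag{2.3}$$

The numbers $\rho\lambda\ne0$ and $\rho\lambda^2>0$ can be prescribed freely. Hence (2.3) gives every strictly convex quadratic that has minimum zero and vertex different from $a$.

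Let $\alpha(G)$ denote the largest size of an independent set in a graph $G$.

**Lemma 2.7.** *Assume* (B1), (B2) *and $p=o(n/\log n)$. There are numbers $y_-<y_+$ such that, for all $d$ and $\gamma>0$, the following holds with some $c_0>0$.*

*From any graph $G$ with $k\le c_0p^3/n^2$ vertices and degrees at most $d$, one can construct, in time polynomial in $n$, a rational $n\times p$ design with $h\le3p/n$ and a rational $\beta_0$ satisfying* (A1). *For this design, consider the inequality*

$$\Big|\frac{z_1^T\beta-y_-}{y_+-y_-}-\frac{\alpha(G)}k\Big|\le\gamma. \tag{2.4}$$

*In the posterior version, the posterior probability of* (2.4) *tends to one in probability. In the MLE version, with probability tending to one, every approximate MLE satisfies* (2.4). *Both statements are uniform in $G$.*

We also use three known results.

(F1) Let $F$ be convex and Lipschitz on a convex body in $\mathbb R^p$ that contains, and is contained in, known balls. One can sample from the density proportional to $e^{-F}$ within total variation $\eta$. With failure probability $\eta$, one can also compute $\int e^{-F}$ within a factor $1\pm\eta$ and minimize $F$ within $\eta$. The cost is polynomial in $p$, $1/\eta$, the Lipschitz constant, the outer radius and the inverse inner radius [15]. For $\mathcal T$, the radii may be taken as $K$ and $K\sqrt n$.

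(F2) The reflected Langevin equation

$$dt_\tau=\nabla\log\pi_n(t_\tau)\,d\tau+\sqrt2\,dW_\tau-dR_\tau \tag{2.5}$$

has a unique solution in $\mathcal T$. The reflection term $R$ is continuous and of bounded variation, and $\langle t_\tau-y_\tau,dR_\tau\rangle\ge0$ for every continuous path $y$ in $\mathcal T$ [21]. The law $\Pi_n$ is invariant; see, for example, [14].

(F3) There are constants $d,\gamma_*,C_*>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to graphs with $k=O(N(\log N)^{C_*})$ vertices and degrees at most $d$. It gives $\alpha(G)=k/3$ for satisfiable formulas and $\alpha(G)\le(1/3-\gamma_*)k$ for the others. This is Dinur's quasilinear PCP theorem [7] followed by the linear-size reductions of [19].

*Proof of Theorem 2.3.* We subtract from (2.5) the solution of its linearization, a device familiar from Da Prato and Debussche [5]. Put $u_\tau=H\xi+\zeta_\tau$ and $y_\tau=t_0+u_\tau$. Then

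$$dy_\tau=[-\nabla L(y_\tau)+r(u_\tau)]\,d\tau+\sqrt2\,dW_\tau .$$

Let $\tau_1=(2/c_1)\log n$, and let $\tau_2\ge\tau_1$ be any fixed multiple of $\log n$. Let $\mathcal A$ be the event that the conclusion of Lemma 2.3 holds and $\sup_{\tau\le\tau_2}\|u_\tau\|_\infty\le\delta_0$. Its probability tends to one.

On $\mathcal A$ the path $y$ stays in $\mathcal T$ up to time $\tau_2$. The difference $w_\tau=t_\tau-y_\tau$ has no Brownian part. By Lemma 2.3, (F2) and (A2),

$$d\|w_\tau\|^2\le\big[-2c_1\|w_\tau\|^2+2\|w_\tau\|\big(\|r(u_\tau)\|+\sqrt{K_1ph}\big)\big]d\tau\le\big[-c_1\|w_\tau\|^2+C\|r(u_\tau)\|^2+Cph\big]d\tau .$$

We have $\|w_0\|^2\le4K^2n$ and $ph\ge1/n$. Gronwall's inequality and Lemma 2.4(b) therefore give, for any starting point in $\mathcal T$,

$$E[\|w_\tau\|^2;\mathcal A]\le Cph,\qquad\tau_1\le\tau\le\tau_2. \tag{2.6}$$

Start (2.5) from $\Pi_n$. Then $(t_{\tau_1},y_{\tau_1})$ is the required coupling.

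For an MLE $\hat t$, take $y=t_0+H\xi$. With probability tending to one, $y$ is admissible in Lemma 2.3, and in particular $y\in\mathcal T$. Optimality gives $\langle\hat t-y,\nabla L(\hat t)\rangle\le0$, while $\nabla L(y)=r(H\xi)$. Hence $c_1\|\hat t-y\|\le\|r(H\xi)\|$, and Lemma 2.4(b) applies. □

*Proof of Theorem 2.1.* We cover most of the posterior by a short list of log-concave measures. Local convexification goes back to [18], and a grid over a few unstable directions is used for Ising models in [13]. Here those directions vary with the location, so they have to be found as well.

Let $I_0=\min_{|t|\le K_0}I(t)$. By Lemma 2.2, we may fix $\delta\le1/3$ such that, with probability tending to one,

$$\Gamma-M-8\delta C_0\Omega\succeq\tfrac12I_0\mathbf P,\qquad\|\Omega\|\le C,\qquad\|\omega\|\le n. \tag{2.7}$$

Put $k=C_1(1+ph^2)$ and

$$\mathcal G=\{t_0+u+w\in\mathcal T:\ u,w\in V,\ \|u\|_\infty\le\delta,\ h\|w\|^2\le k\}.$$

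By Theorem 2.3 and Lemma 2.4, we can choose $C_1$ so that $E\Pi_n(\mathcal G^c)$, $P\{\hat t\notin\mathcal G\}$ and $P\{\tilde t\notin\mathcal G\}$ are all eventually less than $\gamma/4$. We work on the event that (2.7) holds and $\tilde t\in\mathcal G$. The algorithm does not need to know $\mathcal G$. It is stopped if it exceeds its budget.

*Step 1: centres.* List all points

$$v=\tilde t+(\delta/h)\mathbf P\nu,\qquad\nu\in\mathbb Z^n,\quad\|\nu\|_1\le4k/\delta^2,\quad\|v\|_\infty\le K+1 .$$

There are at most $n^{Ck}$ of them. If $t=t_0+u+w\in\mathcal G$, then Lemma 2.1, applied to $w-\tilde w$, shows that some listed $v$ satisfies

$$\|t-v\|_\infty\le3\delta. \tag{2.8}$$

*Step 2: unstable directions.* For each centre put

$$d_i=\ell_i''(v_i)-3\delta C_0\omega_i,\qquad S_v=\mathbf P\,\mathrm{diag}(d_i)\,\mathbf P .$$

Let $S_v^-\succeq0$ be the negative part of $S_v$. By (2.2) and (2.7), $\|S_v^-\|\le C$.

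Suppose that (2.8) holds with $t\in\mathcal G$. Then $|v_i-t_{0i}|\le4\delta+|w_i|\le5\delta+w_i^2/\delta$. By (2.2) and (2.7),

$$S_v\succeq\tfrac12I_0\mathbf P-X,\qquad X=(C_0/\delta)\,\mathbf P\,\mathrm{diag}(\omega_iw_i^2)\,\mathbf P .$$

Moreover $\operatorname{tr}X\le(C_0/\delta)\,h\,w^T\Omega w\le Ck$. Every unit vector $e$ in the range of $S_v^-$ has $e^TXe\ge I_0/2$. Therefore $\operatorname{rank}S_v^-\le C_2k$. Delete from the list the centres that violate this bound.

*Step 3: convex pieces.* For each remaining $v$, choose an orthonormal basis of the range of $S_v^-$. Let $y$ run over the points of this range whose coordinates are multiples of $1/n$ bounded by $K\sqrt n+1$. For each pair $\iota=(v,y)$ define

$$J_\iota(t)=C_0\sum_i\omega_i\big(|t_i-v_i|-3\delta\big)_+^2+\tfrac12(t-y)^TS_v^-(t-y)\ \ge0 .$$

The number of pairs is $N\le n^{Ck}$.

By (2.2), the $C^1$ function $\ell_i(s)+C_0\omega_i(|s-v_i|-3\delta)_+^2$ has second derivative at least $d_i$ where $|s-v_i|<3\delta$. Elsewhere in $[-K,K]$ its second derivative is at least $C_0\omega_i\ge d_i$. Since $S_v+S_v^-\succeq0$, it follows that $L+J_\iota$ is convex on all of $\mathcal T$.

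Given $t\in\mathcal G$, take $v$ as in (2.8), and take $y$ nearest to the projection of $t$ on the range of $S_v^-$. This shows that

$$\min_\iota J_\iota(t)\le C/n\qquad\text{for all }t\in\mathcal G. \tag{2.9}$$

*Step 4: the output.* By (F1), minimize each $L+J_\iota$ to within $1/2$, and return the point found that has the least value of $L$. If $\hat t\in\mathcal G$, this is an approximate MLE by (2.9).

For sampling, put $\Sigma(t)=\sum_\iota e^{-J_\iota(t)}$. Then $\Sigma\le N$ everywhere, and $\Sigma\ge1/2$ on $\mathcal G$ for large $n$. Each function $\pi e^{-L-J_\iota}$ is log-concave, and by (F1) we can compute all their integrals within factors $1\pm1/n$. Now repeat the following trial until the first acceptance.

1. Draw $\iota$ with probability proportional to its computed integral.
2. Draw $t$ from the density proportional to $\pi e^{-L-J_\iota}$.
3. Accept $t$ with probability $\min\{1,1/(2\Sigma(t))\}$.

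With exact draws, the accepted point has density proportional to $\min\{2\Sigma,1\}\pi_n$, up to a factor $1+O(1/n)$. Its law is therefore within $\Pi_n(\mathcal G^c)+O(1/n)$ of $\Pi_n$. If $\Pi_n(\mathcal G)\ge1/2$, each trial succeeds with probability at least $1/(5N)$ for large $n$.

Allow $nN$ trials, and give each call to (F1) error $1/(n^2N)$. The total variation error is then at most $2\Pi_n(\mathcal G^c)+o(1)$. The total cost is $n^{Ck}$. □

*Proof of Theorem 2.2.* Take $d$ and $\gamma_*$ from (F3). Apply Lemma 2.7 with $\gamma=\gamma_*/5$, and put $\gamma_0=\gamma(y_+-y_-)$.

Given a formula, construct its graph $G$. We may assume that the number $k$ of vertices is large. Let $n$ be the least integer with $c_0\kappa_n\ge k$. Since $p_n\le2p_{n-1}$, we have $\kappa_n\le8k/c_0$.

Construct the design of Lemma 2.7. By (B3), simulate the responses to as many digits as the machine has time to read, and to at least $n$ digits. Then run the machine. Since $|z_1^T\beta|\le K$, the posterior version of (2.4) also locates the posterior mean. So each of the three tasks yields $\alpha(G)/k$ to within $2\gamma+o(1)<\gamma_*/2$, with probability at least $3/4-o(1)$. This decides satisfiability.

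In case (a), $\kappa_n\ge n^{3c}$, so $n$ is polynomial in the number $N$ of clauses. In case (b), take $C=C_*+1$. Then both $\log n\le\kappa_n^{1/(1+3c)}$ and $\kappa_n/(\log\kappa_n)^C$ are $o(N)$. The whole procedure takes time $2^{o(N)}$. □

Strictly below the threshold, no enumeration is needed.

**Corollary 2.1.** *Assume* (A0)–(A3) *and $ph^2\to0$.*

(a) *We have $\max_i|z_i^T(\hat\beta-\beta_0)|\to_p0$, and the same holds for a draw from the posterior.*

(b) *There is a constant $C$ such that, from any starting point, the solution of* (2.5) *at time $C\log n$ can be coupled to lie within distance $1/n$ of a posterior draw, with probability tending to one.*

*Proof.* For $w\in V$ we have $\|w\|_\infty\le\sqrt h\,\|w\|$. Part (a) thus follows from Theorem 2.3 and Lemma 2.4(a).

For (b), run a stationary solution of (2.5) with the same $W$. By (2.2) and Lemma 2.2, with probability tending to one, $\nabla^2L\succeq-C\mathbf P$ on $\mathcal T$ and $\nabla^2L\succeq c\mathbf P$ on a sup-norm ball of fixed radius about $t_0$. By (2.6) and Lemma 2.4(a), the time up to $\tau_2$ during which either solution is outside this ball is at most $\tau_1+o_p(\log n)$. Neither the prior nor the reflection increases the distance between the solutions. At time $\tau_2$ this distance is therefore at most

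$$2K\sqrt n\,\exp[-c\tau_2+(C+c)\tau_1+o_p(\log n)].$$

Take $\tau_2$ to be a sufficiently large multiple of $\log n$. □

**Remark 2.1.** Part (a) verifies the consistency hypothesis on the MLE in Theorem 2.2 of [8]. When $h=O(p/n)$, it requires only $p^3/n^2\to0$.

**Remark 2.2.** The designs of Lemma 2.7 are statistically easy. Every nonzero row except the first is replicated at least $T$ times, and the first is an average of such rows. Group means therefore estimate all the true predictors uniformly consistently. The hardness lies in the posterior and the MLE themselves.

## 3. Proof of the Lemmas

Throughout this section, $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

*Proof of Lemma 2.1.* This is the perceptron argument for covering numbers; compare Zhang [23]. Start with $m=0$. While $|w_i-m_i|>\delta$ for some $i$, add $\mathrm{sign}(w_i-m_i)(\delta/h)\mathbf Pe_i$ to $m$. Since $w-m\in V$, this decreases $\|w-m\|^2$ by at least $2\delta^2/h-\delta^2h_i/h^2\ge\delta^2/h$. The procedure stops after at most $h\|w\|^2/\delta^2$ steps, and then $\|w-m\|\le\|w\|$. □

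*Proof of Lemma 2.2.* Let $\chi_i$ be independent, centred and uniformly subexponential. Put $Y_i=\mathbf Pe_ie_i^T\mathbf P$. For $q\ge2$,

$$E(\chi_iY_i)^q\preceq q!\,C^qh^{q-1}Y_i,\qquad\sum_iY_i=\mathbf P .$$

The matrix Bernstein inequality [22, Theorem 6.2] gives, for $0<s\le1$,

$$P\Big\{\Big\|\sum_i\chi_iY_i\Big\|>s\Big\}\le2p\,e^{-cs^2/h}.$$

This tends to zero by (A3). Take $\chi_i=\varepsilon_ig''(t_{0i})$ and then $\chi_i=\omega_i-E\omega_i$. □

*Proof of Lemma 2.3.* Put $w=t-y$, so that $\|w\|_\infty\le2K$. By (2.2), the inner product in the lemma differs by at most $C_0\delta_0\|\Omega\|\|w\|^2$ from

$$\sum_iw_i[\ell_i'(t_{0i}+w_i)-\ell_i'(t_{0i})]=\sum_iw_i[\mu(t_{0i}+w_i)-\mu(t_{0i})]g'(t_{0i}+w_i)-w^TMw-\sum_i\varepsilon_i\varphi_i(w_i).$$

Here

$$\varphi_i(s)=s^2\int_0^1[g''(t_{0i}+\vartheta s)-g''(t_{0i})]\,d\vartheta .$$

The first sum on the right is at least $c\|w\|^2$, because $\mu'$ and $g'$ are positive and continuous. We take $\delta_0$ small. In view of Lemma 2.2, it remains to prove that, for each fixed $\delta\in(0,1)$, with probability tending to one,

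$$\Big|\sum_i\varepsilon_i\varphi_i(w_i)\Big|\le C\delta\|w\|^2\quad\text{for all }w\in V\text{ with }\|w\|_\infty\le2K, \tag{3.1}$$

where $C$ does not depend on $\delta$.

For $|s|\le2K+1$ we have $|\varphi_i(s)|\le C|s|^3$ and $|\varphi_i'(s)|\le Cs^2$. Put $\bar\varphi_i(s)=\varphi_i(s)1\{|s|>2\delta\}$, and let $m$ be the point attached to $w$ by Lemma 2.1. If $|m_i|\le2\delta$, then $|w_i|\le3\delta$. If $|m_i|>2\delta$, then $|m_i|\le2|w_i|$. In both cases

$$|\varphi_i(w_i)-\bar\varphi_i(m_i)|\le C\delta w_i^2 .$$

Since $|\varepsilon_i|\le C\omega_i$, replacing $\varphi_i(w_i)$ by $\bar\varphi_i(m_i)$ in (3.1) changes the sum by at most $C\delta\|\Omega\|\|w\|^2$.

Now fix $m=(\delta/h)\mathbf P\nu$ with $\|\nu\|_1=j\ge1$ and $\|m\|_\infty\le2K+1$. The numbers $\bar\varphi_i(m_i)$ are bounded, and the sum of their squares is at most $C\|m\|^2$. By Bernstein's inequality,

$$P\Big\{\Big|\sum_i\varepsilon_i\bar\varphi_i(m_i)\Big|>\delta\big(\|m\|^2+\delta^2j/h\big)\Big\}\le2e^{-c\delta^4j/h}.$$

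There are at most $(2n)^j$ such $\nu$. By (A3), the sum of these probabilities over all $\nu\ne0$ tends to zero. For $\nu=0$ the sum over $i$ vanishes. Finally, the point attached to $w$ satisfies $\|m\|^2+\delta^2j/h\le5\|w\|^2$. This proves (3.1). □

*Proof of Lemma 2.4.* Since $0\preceq H\preceq C\mathbf P$, we have

$$|H_{ij}|\le C\sqrt{h_ih_j},\qquad\sum_jH_{ij}^2\le Ch_i .$$

Also $\sum_ih_i^2\le ph$.

(a) Bernstein's inequality gives $P\{|(H\xi)_i|>s\}\le2e^{-cs^2/h}$ for $s\le1$. Each coordinate of $\zeta$ is a stationary Gaussian process with variance at most $Ch$. Its increment over a time $\tau$ has variance at most $2h\tau$. By the inequalities of Dudley and Borell, its largest absolute value over a unit interval exceeds a fixed $s$ with probability at most $2e^{-cs^2/h}$ for large $n$. A union bound and (A3) finish the proof.

(b) If $\|u\|_\infty\le1$, Taylor's formula gives

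$$\|r(u)\|^2\le2\|Mu\|^2+C\sum_i\omega_i^2u_i^4 .$$

The Marcinkiewicz–Zygmund inequality gives $Eu_i^8\le Ch_i^4$. Hence the last sum has expectation at most $C\sum_ih_i^2$. Next, by independence,

$$E\|M\zeta_\tau\|^2\le C\,E\operatorname{tr}M^2\le C\sum_ih_i^2 .$$

Finally,

$$MH\xi=\sum_{i,j}\varepsilon_i\varepsilon_ja_{ij},\qquad a_{ij}=g''(t_{0i})g'(t_{0j})H_{ij}\mathbf Pe_i .$$

The mean of this vector is the projection of a vector with entries $O(h_i)$. Its squared norm is thus at most $C\sum_ih_i^2$. The expected squared distance from the mean is at most $C\sum_{i,j}\|a_{ij}\|^2\le C\sum_ih_i^2$.

(c) We use the convex surrogate that underlies the algorithm of Kakade *et al.* [11]. Let $t^\dagger$ minimize $\sum_i[\int_0^{t_i}\mu(s)\,ds-x_it_i]$ over $\mathcal T$. The Hessian of this function lies between $c\mathbf P$ and $C\mathbf P$. So $O(\log n)$ projected gradient steps give $\tilde t$ with $\|\tilde t-t^\dagger\|\le1$.

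Let $\tilde u\in V$ solve $\mathbf P\,\mathrm{diag}(\mu'(t_{0i}))\,\tilde u=\mathbf P\varepsilon$. As in (a) and (b), $\|\tilde u\|_\infty\to_p0$ and $E\sum_i\tilde u_i^4\le Cph$. With probability tending to one, $y=t_0+\tilde u$ lies in $\mathcal T$. Letting $\mu$ act coordinatewise, we then obtain from the optimality of $t^\dagger$ that

$$c\|t^\dagger-y\|^2\le\langle\mu(t^\dagger)-\mu(y),t^\dagger-y\rangle\le\langle\mathbf P(x-\mu(y)),t^\dagger-y\rangle .$$

By the choice of $\tilde u$, we have $\|\mathbf P(x-\mu(y))\|^2\le C\sum_i\tilde u_i^4$. Hence $\|t^\dagger-y\|^2=O_p(ph)$. □

*Proof of Lemma 2.5.* The bound on $|\Lambda|$ is immediate. Let $\bar x$ be the sample mean, so that $L_T'(t)=T(\mu(t)-\bar x)g'(t)$. Outside an event of probability $O(e^{-cT})$, the point $\hat t=\mu^{-1}(\bar x)$ exists and lies within $(K-K_0)/2$ of $b$. We discard that event, which changes all the expectations below by exponentially small amounts. For $|t|\le K$ we then have

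$$cT(t-\hat t)^2\le L_T(t)-L_T(\hat t)=\tfrac12TI(\hat t)(t-\hat t)^2+O(T|t-\hat t|^3). \tag{3.2}$$

Since $\operatorname{Var}\bar x=\mu'(b)/(Tg'(b))$, a Taylor expansion of $\mu^{-1}$ gives

$$E|\hat t-b|^3=O(T^{-3/2}),\qquad TE(\hat t-b)^2\to\frac1{I_*},\qquad TE(\hat t-b)\to-\frac{\mu''}{2\mu'I}(b_*). \tag{3.3}$$

In the MLE version, (3.2) gives $\Lambda(s)=s(\hat t-b)+s^2/(2TI(\hat t))+O(T^{-2})$. The claims follow from (3.3).

In the posterior version, (3.2) and dominated convergence show that the posterior moments of $\sqrt T(t-\hat t)$ approach those of $N(0,1/I(\hat t))$, uniformly in $\hat t$. Taking expectations over both the data and the posterior, we get

$$E|t-b|^3=O(T^{-3/2}),\qquad TE(t-b)^2\to2/I_*,\qquad TE\operatorname{Var}(t\mid\text{data})\to1/I_* .$$

Integrate $(1/g')L_T'e^{-L_T}$ by parts over $[-K,K]$. The boundary terms are exponentially small by (3.2), so

$$T\,E[\mu(t)-\bar x\mid\text{data}]=E[(1/g')'(t)\mid\text{data}]+o(1).$$

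Now take expectations and expand $\mu(t)$ about $b$. With all functions evaluated at $b_*$, this gives

$$TE(t-b)\to\frac1{\mu'}\Big(-\frac{g''}{g'^2}-\frac{\mu''}I\Big)=-\frac{I'}{I^2}.$$

Finally, $|\Lambda(s)|\le CE[|t-b|\mid\text{data}]$, and

$$\Lambda(s)=sE[t-b\mid\text{data}]+\tfrac12s^2\operatorname{Var}(t\mid\text{data})+O\big(E[|t-b|^3\mid\text{data}]\big).$$

These relations give the two remaining claims. □

*Proof of Lemma 2.6.* Let $\Lambda_l$ and $\Lambda_l'$ be the functions of Lemma 2.5 for the coefficients $\beta_l$ and $\beta_l'$. Put

$$\Phi(s)=T^{-1}\sum_{l=1}^m[\Lambda_l(\lambda s)+\Lambda_l'(-\lambda s)].$$

This function is convex. Lemma 2.5, with sample sizes $T$ and $2T$, gives

$$E\Phi(s)\to\Phi_\infty(s)=\tfrac12\rho\lambda\mathsf B_*s+\frac{3\rho\lambda^2s^2}{4I_*}.$$

Note that $Q(y)=\sup_s[s(y-a)-\Phi_\infty(s)]$.

The variable $T\Phi(s)$ is a sum of independent bounded terms with total variance $O(T)$. By Bernstein's inequality, $\Phi(s)$ deviates from its mean by a fixed amount with probability at most $2e^{-cT}$. The bound $2ne^{-cT}$ for $n$ blocks is summable in $n$.

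Put all stages on one probability space. Almost surely, $\Phi(s)\to\Phi_\infty(s)$ uniformly over the blocks for all rational $s$, and by convexity for all $s$. Select at each stage a block whose cost is farthest from $\min_\Delta Q$. It suffices to treat this sequence of blocks for fixed data.

In the posterior version, $\Phi(s)=T^{-1}\log E[e^{Ts(y-a)}\mid\text{data}]$. The limit $\Phi_\infty$ is finite and differentiable. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], $y$ obeys a large deviation principle with speed $T$ and rate function $Q$. As $Q$ is continuous, the claim follows.

In the MLE version, let $Y$ be $T^{-1}$ times the excess of the negative log-likelihood of the block over its minimum. Then $\Phi(s)=\max[s(y-a)-Y]$, the maximum being over the coefficients.

For the lower bound on the cost, let $y_1$ minimize $Q$ on $\Delta$, and put $s=Q'(y_1)$. Whenever $y\in\Delta$,

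$$Y\ge s(y-a)-\Phi(s)\ge s(y_1-a)-\Phi(s)\to Q(y_1).$$

For the upper bound, let $y_2$ be interior to $\Delta$, and put $s=Q'(y_2)$. At a maximizer in the formula for $\Phi(s)$, the number $y-a$ is a subgradient of $\Phi$ at $s$. It therefore tends to $\Phi_\infty'(s)=y_2-a$. So this maximizer eventually has $y\in\Delta$, and its value $Y=s(y-a)-\Phi(s)$ tends to $Q(y_2)$. □

*Proof of Lemma 2.7.* We construct a function whose near-minimizers reveal $\alpha(G)$, and then realize it by a design.

*Step 1: the function.* By (B1) and continuity, there are a rational $|a|\le K_0$ and $q>0$ such that $D_a(y)+qy^2$ is not convex on $[-K,K]$. Its convex envelope is affine on some interval and touches the function at both ends of that interval. Subtracting this affine function, we obtain

$$U(y)=D_a(y)+qy^2-q_1y-q_0\ge0\quad\text{on }[-K,K],$$

with at least two zeros. Let $y_-$ and $y_+$ be the smallest and the largest zero.

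For $y\in[-K,K]^k$ put $s_j=(y_j-y_-)/(y_+-y_-)$. Let $e(s)=\sum s_js_l$, the sum being over the edges of $G$. For a constant $J>0$ define

$$\mathcal E(y)=\sum_jU(y_j)-J\Big(\sum_js_j-2e(s)\Big).$$

Taking $s$ to be the indicator of a largest independent set shows that $\min\mathcal E\le-J\alpha(G)$.

Let $\bar s_j$ be the point of $[0,1]$ nearest to $s_j$, and put $r_j=|s_j-\bar s_j|$. Replacing $s$ by $\bar s$ changes $\sum_js_j-2e(s)$ by at most $C_3\sum_jr_j$, where $C_3$ depends only on $d$ and the model. Moreover,

$$\sum_j\bar s_j-e(\bar s)\le\alpha(G). \tag{3.4}$$

Indeed, the left side is affine in each coordinate, so it is largest at the indicator of a set of vertices. Deleting one endpoint of each edge inside that set leaves an independent set.

Put $\gamma_1=\gamma/(C_3+2)$ and $J'=J/(y_+-y_-)^2$. The function $U$ is continuous, and positive outside $[y_-,y_+]$. We can therefore choose $J$ so small that $J'd<q$ and, always, $U(y_j)\ge J(C_3+1)(r_j-\gamma_1)$. Then

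$$\frac{\mathcal E(y)}J+\alpha(G)\ge\Big[\alpha(G)-\sum_j\bar s_j+e(\bar s)\Big]+e(\bar s)+\sum_jr_j-(C_3+1)\gamma_1k .$$

By (3.4), the first three terms on the right are nonnegative. By the triangle inequality, their sum is at least $|\sum_js_j-\alpha(G)|$. Thus

$$\mathcal E(y)\le\min\mathcal E+J\gamma_1k\quad\Longrightarrow\quad\Big|\sum_js_j-\alpha(G)\Big|\le\gamma k. \tag{3.5}$$

Up to an additive constant, we can rewrite $\mathcal E$ as

$$\sum_j[D_a(y_j)+Q_j(y_j)]+J'\sum_{\text{edges}}(y_j+y_l-2a)^2. \tag{3.6}$$

Here $Q_j$ is a quadratic with leading coefficient $q-J'\deg(j)>0$ and minimum zero. It depends only on $\deg(j)$.

*Step 2: the design.* Let $T=\lfloor n/(2p)\rfloor$, so that $T/\log n\to\infty$. Fix a small tolerance $\eta>0$. The design has four kinds of rows.

1. For each vertex $j$, there is a block with output $y_j$. Its parameters $\lambda,\rho$ are rational and depend only on $\deg(j)$. They are chosen so that (2.3) is within $\eta$ of $Q_j$ on $[-K,K]$.
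2. For each vertex $j$, there are $T$ observations with predictor $y_j$.
3. For each edge $\{j,l\}$, there are $N_0T$ observations with predictor $\sigma(y_j+y_l)$.
4. Observation number 1 has predictor $k^{-1}\sum_jy_j$.

In item 3, $\sigma\in(0,1/2]$ is rational and $N_0=\lceil2J'/(I(0)\sigma^2)\rceil$. Taylor's formula gives

$$N_0D_{2\sigma a}(\sigma(y_j+y_l))=J'(y_j+y_l-2a)^2+O(\sigma),$$

and we choose $\sigma$ so that the error is at most $\eta$. All these constants are independent of $n$ and $G$.

The blocks use at most $CkT^2$ coefficients, which is at most $p$ if $c_0$ is small. Each unused coefficient is made the predictor of $T$ separate observations, with true value $0$. The number of rows so far is at most $\frac32pT+CkT+1$, which is at most $n$ for large $n$. The remaining rows are zero.

Condition (A1) holds for large $n$. Each coordinate vector occurs as a row, so $A_n$ is nonsingular. A row that occurs at least $T$ times has leverage at most $1/T$. By convexity, so does the first row. Hence $h\le1/T\le3p/n$.

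*Step 3: the posterior and the MLE.* The set $\Theta_n$ consists exactly of those $\beta$ whose coefficients and outputs $y_j$ all lie in $[-K,K]$.

Consider a group of replicates with true predictor $t^\circ$ and mean response $\bar x$. Up to a constant, its negative log-likelihood per observation is

$$D_{t^\circ}(t)-(\bar x-\mu(t^\circ))(g(t)-g(t^\circ)).$$

Items 2 and 3 contain $O(k)$ groups, each with $E|\bar x-\mu(t^\circ)|=O(T^{-1/2})$. Let $L_1(y)$ be the negative log-likelihood of items 2–4. Uniformly in $y$, and up to a constant,

$$T^{-1}L_1(y)=\sum_jD_a(y_j)+\sum_{\text{edges}}N_0D_{2\sigma a}(\sigma(y_j+y_l))+o_p(k). \tag{3.7}$$

Divide $[-K,K]$ into a fixed number of intervals of length at most $\eta$. This divides $[-K,K]^k$ into at most $C^k$ product cells. The posterior law of $y$ is proportional to $e^{-L_1(y)}$ times the product of the block posteriors of the $y_j$, restricted to $[-K,K]^k$.

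Combine Lemma 2.6, (3.6) and (3.7), and take $\eta$ small enough. With probability tending to one, for every cell $\Delta$ and every $y\in\Delta$,

$$\big|-T^{-1}\log\Pi_n(\Delta)-\mathcal E(y)-c_n\big|\le J\gamma_1k/4, \tag{3.8}$$

where the random number $c_n$ does not depend on $\Delta$ or $y$.

Call a cell *bad* if it contains a point with $\mathcal E>\min\mathcal E+J\gamma_1k$. Compare each bad cell with a cell that contains a minimizer of $\mathcal E$. By (3.8), the bad cells have total posterior probability at most $C^k\exp(-J\gamma_1kT/2)$, which tends to zero.

In the MLE version, the minimization over the coefficients for given outputs separates over the blocks. So (3.8) holds with $-\log\Pi_n(\Delta)$ replaced by the minimum of $L$ subject to $y\in\Delta$. On a bad cell, $L$ then exceeds its global minimum by at least $J\gamma_1kT/2$, which is eventually greater than $1$.

In both versions, (2.4) follows from (3.5). □

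## 4. Applications to Particular Links

For the three classical response families, Theorems 2.1 and 2.2 classify the links whose mean function covers the whole range of possible means.

**Corollary 4.1.** *Let the responses be Bernoulli, Poisson, or normal with unit variance. Let $\mu$ be a $C^3$ map of $\mathbb R$ onto the open interval of possible means, with $\mu'>0$, and let the prior be uniform on $\Theta_n$. Then exactly one of the following holds.*

(i) *The log-likelihood of one observation is concave for every value of the response. Tasks* (S), (E) *and* (M) *then take polynomially many operations for every $p\le n$.*

(ii) *Conditions* (B1) *and* (B2) *hold for all sufficiently large $K_0$ and all $K>K_0$. For designs with $h\le3p/n$, the three tasks then take polynomially many operations when $p=O(n^{2/3})$. Given* (B3), *the lower bounds of Theorem 2.2 apply.*

*Proof.* In the concave case, use (F1). Otherwise, $(\psi\circ g)''(t)-xg''(t)<0$ for some $t$ and some possible response $x$. Since $x$ is a limit of values $\mu(a)$, we have $D_a''(t)<0$ for some $a$. This gives (B1) for large $K_0$.

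If $I$ were constant on $\mathbb R$, then $\arcsin\sqrt\mu$, $\sqrt\mu$ or $\mu$, according to the family, would be a nonconstant affine function on $\mathbb R$. This is impossible in the first two cases. In the third it gives the linear model, which belongs to (i). The same reasoning excludes an affine $\mu$. So (B2) holds for large $K_0$. □

The logit, probit and complementary log-log links belong to case (i). The Cauchy and Student links belong to case (ii), because $-\log\mu(t)$ grows only logarithmically as $t\to-\infty$ and so cannot be convex.

Theorems 2.1 and 2.2 also cover two familiar models in which $\mu$ is not onto. One is normal regression with mean $\mu(t)=(1+e^{-t})^{-1}$. The other is logistic regression in which each response is reversed with a known rational probability in $(0,1/2)$. In both, $D_a$ is bounded and not constant on $\mathbb R$, $\mu$ is bounded, and $I(t)\to0$ as $|t|\to\infty$. Hence (B1) and (B2) hold for large $K_0$. Condition (B3) holds as well, since $\mu$ is computable in polynomial time.
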